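# Testing with Weak Side Information and Unknown Additive Noise: A Phase Transition at $\sqrt m$ Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive false discovery rate (FDR) procedures usually take the null distribution as given. We study $m$ statistics that equal effects plus noise of completely unknown law. Most effects are zero, and a covariate is related to the effects, however weakly. We construct one procedure that controls the FDR at level $\alpha$ in finite samples for every noise vector independent of the i.i.d. covariate–effect pairs.

With i.i.d. noise and $k=o(m)$ signals of a common magnitude, the attainable power has a phase transition. If $k\gg\sqrt{m\log m}$ and the signals are strong, non-constant signal rates let the procedure find almost all signals, whatever the noise law. Under Gaussian noise it does so for $k=m^{1-\beta}$, $\beta<1/2$, down to the signal strength required when the null is known. If $k\ll\sqrt m$ and the covariate changes the signal rates by at most a factor $1/\varrho$, every valid procedure makes a discovery with probability at most $\alpha/\varrho+o(1)$.

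For dense light-tailed effects and Gaussian noise, the procedure attains the power of the $z$-value oracle under a no-common-zero condition. In a two-group model with a finite-valued covariate and non-null effects bounded away from zero and infinity, its loss is at most $\exp(-c\sqrt{\log m})$. The order of this exponent cannot be improved in general for guarantees that hold with high probability. The procedure is not computationally efficient.

## 1. Introduction

Side information is normally used in multiple testing to rank the hypotheses, while a known null distribution decides how many can be rejected. AdaPT (Lei and Fithian, 2018) and ZAP (Leung and Sun, 2022) both work this way. They tolerate a wrong model for the signals, but they rely on the null. Efron (2004) showed that this reliance is often misplaced in large studies.

The usual remedies retain some knowledge of the null. One may assume that it is Gaussian with unknown mean and variance (Jin and Cai, 2007). Against arbitrary alternatives, Roquain and Verzelen (2022) show that the Benjamini–Hochberg oracle can then be mimicked with $k\ll m/\log m$ signals, but not with $k\gg m/\log m$. One may instead assume symmetry (Barber and Candès, 2015; Arias-Castro and Chen, 2017; Xiang et al., 2026), or access to null samples (Bates et al., 2023; Zhao and Sun, 2025). Zhao and Nguyen (2020) dispense with the null when seeking signals shared by two studies, and obtain asymptotic FDR control.

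This article asks when a *weak* covariate can recover all the power of an oracle who knows the null. By weak we mean, for example, that signals are one percent more frequent in one half of the hypotheses than in the other. No group of hypotheses is then free of signals, so none can serve as a null sample. We assume that the noise is additive and unrelated to the covariates and effects, and that most effects are zero.

We establish three results about power, all for one procedure with finite-sample FDR control under arbitrary noise.

1. For sparse signals of a common magnitude, the answer changes at about $\sqrt m$ signals. Above this point an arbitrarily weak covariate gives full power. This holds for strong signals under any i.i.d. noise, and down to the known-null boundary under Gaussian noise. Below this point no signal strength is enough (Theorem 3.2).
2. For dense light-tailed effects and a class of noise laws containing the Gaussian, oracle power is attained whenever the conditional characteristic functions of the effects have no common zero (Theorem 3.3). This covers the three examples of Leung and Sun and their three baseline simulation setups with informative covariates.
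3. In a two-group model with Gaussian noise, a finite-valued covariate and bounded, separated effects, the cost of not knowing the noise is at most $\exp(-c\sqrt{\log m})$. Some such models force a cost of this form, and with logistic noise the cost need not vanish (Theorem 3.4).

Section 2 formulates the problem and explains the mechanism. Section 3 presents the procedure and the theorems, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Problem Formulation and Basic Framework

### 2.1 The problem statement

We observe covariates $X_i\in\mathbb R^p$ and statistics
$$Z_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,m,$$
and wish to determine $H_i=I(\mu_i\ne0)$. For a possibly randomized rejection set $\mathcal R$, write $R=|\mathcal R|$ and $V=\sum_{i\in\mathcal R}(1-H_i)$. The FDR and the true positive rate are
$$\mathrm{FDR}=\mathbb E\Big[\frac V{R\vee1}\Big],\qquad \mathrm{TPR}=\mathbb E\Big[\frac{R-V}{(\sum_iH_i)\vee1}\Big].$$
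The dimension $p$, the level $\alpha\in(0,1/2)$ and a constant $\kappa\in(1/2,1)$ are fixed throughout.

**Assumption 1.** The pairs $(X_i,\mu_i)$ are i.i.d. with $\mathbb P(\mu_i=0)\ge\kappa$. The vector $(\varepsilon_1,\dots,\varepsilon_m)$ is independent of these pairs.

The noise may be skewed, discrete, heavy-tailed, dependent or non-identically distributed. If the $\varepsilon_i$ are also i.i.d. with some law $F$, we speak of an *i.i.d. model*. A procedure is *valid* if its FDR is at most $\alpha$ in every i.i.d. model. Our impossibility results use only this requirement.

In an i.i.d. model, let $P$ be the law of $(X,Z)$ and let $\nu(\cdot)=\mathbb P((X,Z)\in\cdot,\ \mu=0)$. The conditional local false discovery rate is $\mathrm{CLfdr}=d\nu/dP$. Write $P\varphi=\int\varphi\,dP$, and call a rule $\varphi(x,z)\in[0,1]$ *feasible* if $\nu\varphi\le\alpha P\varphi$. The oracle knows the whole model and uses the best feasible rule, which thresholds the CLfdr (Sun and Cai, 2007). With $w=\mathbb P(\mu\neq0)>0$, its rejection rate and power are
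$$\rho=\sup_{\varphi\text{ feasible}}P\varphi,\qquad \mathrm{TPR}^*=\sup_{\varphi\text{ feasible}}\frac{(P-\nu)\varphi}{w}=\frac{(1-\alpha)\rho}{w}.\tag{2.1}$$
The last equality holds because $\kappa>\alpha$: any feasible rule can be increased towards the constant $1$ until its constraint binds.

### 2.2 What a weak covariate reveals

In Example 2.1 of Leung and Sun, $X\sim\mathrm{Unif}(-1,1)$ and the conditional density of $Z$ is
$$f_x(z)=(1-w_x)\phi(z)+w_x\phi(z-1.5),\qquad w_x=(x+2)/10,$$
where $\phi$ is the standard normal density. A skeptic may claim that the null density is really $f_{-1}$. Indeed $f_x=\pi_xf_{-1}+(1-\pi_x)\phi(\cdot-1.5)$ with $\pi_x=(1-w_x)/0.9$. Under this explanation every CLfdr is at least $7/27$. A procedure that must respect it makes a discovery with probability at most $27\alpha/7$. Thus knowing only that the null does not depend on $x$ is not enough.

Additivity refutes the skeptic. If a tenth of the noise values carried an extra $1.5$, so would a tenth of those attached to the remaining signals. The data would then have a component centred at $3$, which we call an *echo*. With $k$ signals the number of echoes would be of order $k^2/m$. This suggests a threshold at $k=\sqrt m$.

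Some dependence on the covariate is indispensable. If $Z$ is independent of $X$, the data are explained by $\mu\equiv0$, so every valid procedure has $\mathbb P(R\ge1)\le\alpha$. In Examples 2.2 and 2.3 of Leung and Sun, $|Z|$ is independent of $X$. There the same bound holds for every valid procedure based on two-sided $p$-values, whereas Theorem 3.3 gives oracle power from $z$-values.

### 2.3 Relation to deconvolution and a preview of the arguments

Channels without common zeros are known to permit blind deconvolution (Xu et al., 1995). The closest result to our dense theory is that of Gassiat, Le Corff and Lehéricy (2022). They identify a light-tailed multivariate signal, observed in unknown noise with independent components, under a no-common-zero condition. We borrow this type of condition.

Their uniqueness holds among models that all satisfy the condition. FDR control requires ruling out every rival model, including those that violate it. Theorem 3.4(b) shows that this distinction matters.

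The main difficulty in the sparse case is that a rival model may split a large $z$-value into a moderate effect and a moderate noise value. We exclude this with a large-deviation version of Cramér's (1936) theorem that the convolution factors of a Gaussian law are Gaussian (Lemma B.2). The use of zero-free truncated transforms goes back to Sapogov's (1951) stability theorem. Here the atom of the effect distribution at zero bounds the logarithm of the transform along a line, and we propagate that bound into the complex plane.

## 3. A Data-Driven Procedure and Its Power

### 3.1 The procedure and finite-sample FDR control

We retain all effect vectors whose residuals look independent of the covariates and effects. We then reject as many hypotheses as all of them permit. Bounding false discoveries by test inversion follows Genovese and Wasserman (2004); see also the confidence regions for the null in Roquain and Verzelen (2022).

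A *box* is a product of intervals, which may be unbounded or degenerate. Set
$$\delta=\sqrt{(2p+5)\log m/m},\qquad\alpha_m=\alpha-3/m.$$
For a candidate $\mu'\in\mathbb R^m$, put $\varepsilon_i'=Z_i-\mu_i'$ and let $Q$ be the empirical law of the triples $(X_i,\mu'_i,\varepsilon'_i)$. Call $\mu'$ *plausible* if $Q(\mu'=0)\ge\kappa-\delta$ and
$$\Big|\sqrt{Q\big((X,\mu')\in B,\ \varepsilon'\in E\big)}-\sqrt{Q\big((X,\mu')\in B\big)\,Q(\varepsilon'\in E)}\Big|\le\delta\tag{3.1}$$
for every box $B\subset\mathbb R^{p+1}$ and every interval $E$.

**Algorithm 1.**

1. Form the family $\mathcal S$ of sets $\{i:\mu_i'=0\}$ with $\mu'$ plausible. If $\mathcal S$ is empty or $\alpha_m\le0$, reject nothing.
2. Otherwise find the largest integer $R\geq 0$ for which some $q\in[0,1]^m$ satisfies $\sum_iq_i=R$ and $\sum_{i\in S}q_i\le\alpha_mR$ for all $S\in\mathcal S$.
3. Reject a random set of exactly $R$ hypotheses with inclusion probabilities $q_i$.

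For Step 3, lay half-open intervals of lengths $q_i$ end to end on $[0,R)$ and select those meeting $\xi+\mathbb Z$, where $\xi\sim\mathrm{Unif}[0,1)$. Plausibility depends only on the zero set of $\mu'$ and the orderings of the coordinates of the triples. Step 1 therefore reduces to finitely many systems of linear inequalities, and the procedure is measurable. It is unchanged by a common shift or positive rescaling of the $Z_i$.

**Theorem 3.1 (Finite-sample FDR control).** *Under Assumption 1, Algorithm 1 has $\mathrm{FDR}\le\alpha$ for every $m$.*

### 3.2 Sparse signals

Consider i.i.d. models in which the law of $X$ and the noise law $F$ are fixed, while $\mu\in\{0,a,-a\}$ with
$$\mathbb P(\mu=\pm a\mid X)=\frac km\,v_\pm(X).\tag{3.2}$$
Here $a=a_m>0$ and $k=k_m=o(m)$. The functions $v_\pm\ge0$ are fixed and bounded, with $\mathbb E[v_+(X)+v_-(X)]=1$, so $k$ is the expected number of signals. Call the covariate *informative* if each of $v_+(X)$ and $v_-(X)$ is either almost surely zero or not almost surely constant.

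**Theorem 3.2 (Phase transition).** *Consider model (3.2).*

*(a) Let the covariate be informative and let $F$ be arbitrary. If $a\to\infty$, $m\,\mathbb P(|\varepsilon|>a/10)\to0$ and $k/\sqrt{m\log m}\to\infty$, then Algorithm 1 has $\mathrm{TPR}\to1$.*

*(b) Let the covariate be informative, $F=\mathcal N(0,1)$, $k=m^{1-\beta}$ and $a=\sqrt{2r\log m}$. If $0<\beta<1/2$ and $r>\beta$, then Algorithm 1 has $\mathrm{TPR}\to1$.*

*(c) Suppose that $k=o(\sqrt m)$ and that $\operatorname{ess\,inf}v_\pm(X)\ge\varrho\operatorname{ess\,sup}v_\pm(X)$ for both signs, where $\varrho\in(0,1]$. For every $F$ and every sequence $a$, every sequence of valid procedures satisfies*
$$\limsup_m\mathrm{TPR}\le\limsup_m\mathbb P(R\ge1)\le\alpha/\varrho.$$

Part (b) uses the calibration of Donoho and Jin (2004). Its boundary $r=\beta$ is the one for a known null (Arias-Castro and Chen, 2017). For $r<\beta$ even $\mathrm{TPR}^*$ tends to zero: a feasible rule has null mass $O(m^{-\beta})$, while the likelihood ratio is at most $m^{r+o(1)}$ at all but a vanishing fraction of the signals.

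Consequently, under Gaussian noise and for $\beta<1/2$, ignorance of the noise law leaves this boundary unchanged. For $\beta>1/2$ and $\varrho$ near $1$, no valid procedure is much more powerful than rejecting everything with probability $\alpha$, however large $r$ is.

### 3.3 Dense signals

Now fix an i.i.d. model and let $m\to\infty$.

**Theorem 3.3 (Oracle power).** *Suppose that $P(\mathrm{CLfdr}<\alpha)>0$ and:*

*(i) $\mathbb E\exp(|\mu|^{1+\eta})$ and $\mathbb E\exp(|\varepsilon|^{1+\eta})$ are finite for some $\eta>0$;*

*(ii) $\mathbb Ee^{it\varepsilon}$ has at most finitely many non-real zeros $t$;*

*(iii) there is no $t\in\mathbb C$ with $\mathbb E[e^{it\mu}\mid X]=0$ almost surely.*

*Then Algorithm 1 satisfies $\liminf_m\mathrm{TPR}\ge\mathrm{TPR}^*$.*

The noise conditions hold for Gaussian laws, uniform laws, and densities equal to a polynomial times a Gaussian. For Gaussian noise, $P(\mathrm{CLfdr}<\alpha)>0$ whenever $w>0$.

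Condition (iii) imposes no minimum strength on the covariate. In the two-group model
$$\mu\mid X=x\ \sim\ G_x=(1-w_x)\delta_0+w_xG,\qquad G(\{0\})=0,\tag{3.3}$$
where $\delta_u$ is the point mass at $u$, it holds whenever $w_X$ is not constant. The reason is that $1-w_x\{1-\int e^{itu}G(du)\}$ cannot vanish for two different values of $w_x$. This covers Example 2.1 of Leung and Sun. Their other models are checked as follows, with $\omega=e^{1.5it}$.

- In Example 2.2, a common zero of $0.8+0.1(\omega+\omega^{-1})+0.1x(\omega-\omega^{-1})$ needs $\omega=\pm1$, where the value is $1$ or $0.6$.
- In Example 2.3, a common zero needs $\omega=\omega^{-1}=-9$.
- In Setups 1–3 with $\zeta>0$ and $\sigma^2=1$, the conditional characteristic function is continuous in the covariate sum $x_\bullet$. It has a nonzero limit as $x_\bullet\to-\infty$ in Setups 1 and 2. In Setup 3 its limits at $\pm\infty$ have the form $1-w/2+(w/2)e^{\pm ict}$, and these cannot both vanish.

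All six models satisfy Assumption 1 with $\kappa=3/4$. Leung and Sun found no method close to the oracle in Setup 3. Theorem 3.3 closes that gap asymptotically, without using the null distribution.

### 3.4 The cost of not knowing the noise

Say that a procedure is *within $\Delta$ of the oracle* if
$$\mathbb P\{R\ge m(\rho-\Delta)\}\ge1-\Delta.$$

**Theorem 3.4.** *Consider an i.i.d. model of the form (3.3), where $X$ takes finitely many values and $w_X$ is not constant.*

*(a) Let the noise be Gaussian and let $G$ be supported on $\{u:\gamma\le|u|\le M\}$, where $0<\gamma\le M<\infty$. There is $c>0$, depending on the model, $\alpha$ and $\kappa$, such that for large $m$ Algorithm 1 is within $e^{-c\sqrt{\log m}}$ of the oracle and $\mathrm{TPR}\ge\mathrm{TPR}^*-e^{-c\sqrt{\log m}}$.*

*(b) Let $0<w_x\le1-\kappa$ for all $x$, and let $G=\delta_a$ with $a$ a sufficiently large constant. There is $c>0$ such that, for large $m$, a valid procedure within $\Delta$ of the oracle must have $\Delta\ge ce^{-4a\sqrt{\log m}}$ if the noise is standard Gaussian, and $\Delta\ge c$ if it is standard logistic.*

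For the Gaussian models in (b), the optimal cost thus decays faster than every power of $1/\log m$ and more slowly than every power of $1/m$.

## 4. Discussion

Under additive noise, a covariate can be too weak to improve a ranking noticeably and still determine whether discovery is possible. Its role is to show that some large effects are real. The absence of their echoes then bounds the tails of the noise.

The results describe statistical possibility. Algorithm 1 involves an exhaustive search and conservative constants, and we make no claim about its performance at moderate $m$. The independence in Assumption 1 is essential to the proofs, and it excludes covariates that change the noise variance.

It remains open whether a polynomial-time procedure attains Theorem 3.2(b). We also do not settle the window between $\sqrt m$ and $\sqrt{m\log m}$, or the smallest sufficient signal strength for non-Gaussian noise.

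## Appendix A. Proof of finite-sample control, and preliminaries

### A.1 Proof of Theorem 3.1

We may assume $m>3/\alpha$. Let $Y$ be binomial or hypergeometric with mean $\lambda$. The Chernoff bound applies to both, by Hoeffding (1963, Theorem 4). It bounds the probability of a deviation to $y$ or beyond by $\exp\{-(y\log(y/\lambda)-y+\lambda)\}$. Since $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$,
$$\mathbb P\big(|\sqrt{Y/m}-\sqrt{\lambda/m}|>\delta\big)\le2e^{-m\delta^2}=2m^{-2p-5}.\tag{A.1}$$

By Assumption 1, randomly permuting the noise values does not change the distribution of the empirical law of $(X_i,\mu_i,\varepsilon_i)$. Condition on the pairs and the noise values. For $\mu'=\mu$, the joint count in (3.1) is then hypergeometric, with mean $m$ times the product in (3.1).

Intervals cut out at most $m^2$ subsets of $m$ points, so there are at most $m^{2p+4}$ distinct counts. Hence (3.1) fails with probability at most $2/m$. The null fraction is below $\kappa-\delta$ with probability at most $e^{-2m\delta^2}\le1/m$.

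The event $\mathcal O$ that $\mu$ is plausible therefore has probability at least $1-3/m$. On $\mathcal O$, the expectation of $V$ over Step 3 is $\sum_{i:\mu_i=0}q_i\le\alpha_mR$. Thus $\mathrm{FDR}\le\alpha_m+3/m=\alpha$. ∎

### A.2 Facts used below

Let $N=\sqrt{\log m}$ and let $\hat P$ be the empirical law of the data. We take $m$ large. Positive constants $c,C$ may change between lines.

**Power.** On $\mathcal O$, suppose that $q\in[0,1]^m$ satisfies $\sum_{i\in S}q_i\le\alpha_m\sum_iq_i$ for all $S\in\mathcal S$. Scaling $q$ down to an integer sum gives the first of the bounds
$$R\ge\sum_iq_i-1,\qquad\mathbb E[R-V\mid X,\mu,\varepsilon]\ge(1-\alpha)R.\tag{A.2}$$
The second was shown above.

**Consequences of plausibility.** If $x,y\in[0,1]$ and $|\sqrt x-\sqrt y|\le\delta$, then
$$x\le2y+2\delta^2,\qquad|x-y|\le2\delta\sqrt{x\wedge y}+\delta^2,\qquad |x-y|\le 2\delta.\tag{A.3}$$
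For every plausible vector, all $u,e\in\mathbb R$ and all intervals $E$, it follows that
$$Q(\mu'\ge u)\,Q(\varepsilon'\ge e)\le2\hat P(Z\ge u+e)+2\delta^2,\tag{A.4}$$
$$Q(\varepsilon'\in E)\le4\hat P(Z\in E)+4\delta^2.\tag{A.5}$$
The second bound uses the box $\{\mu'=0\}$, whose mass is at least $1/2$. In particular, if the empirical laws of $Z$ are tight, so are those of $\varepsilon'$ and of $\mu'=Z-\varepsilon'$.

**Transforms.** We convert bounds for intervals into bounds for transforms through
$$e^{\lambda y}=e^{\lambda y_0}+\lambda\int_{y_0}^{y_1}e^{\lambda x}I(y\ge x)\,dx,\qquad y\in[y_0,y_1],\ \lambda\in\mathbb C.\tag{A.6}$$

We also use the classical two-constants theorem. Let $h$ be analytic on a Jordan domain and continuous on its closure, with $|h|\le M_1$ everywhere and $|h|\le M_0\le M_1$ on a boundary arc. Then $|h(z)|\le M_0^{\omega}M_1^{1-\omega}$, where $\omega>0$ is the harmonic measure of the arc seen from the interior point $z$.

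## Appendix B. Proofs for sparse signals

Write $w=k/m$. In case (a) of Theorem 3.2, set $s=a/5$. In case (b), set
$$\bar a=\sqrt{2r},\qquad b=\sqrt{2\beta}<1,\qquad s=\eta N,$$
where $\eta>0$ is fixed with $\bar a-3\eta>b$.

We treat the right tail, assuming that $v=v_+$ is not almost surely zero. The left tail is symmetric. Since $v(X)$ is not constant and boxes determine measures, there are boxes $A_1,A_2$ of positive probability with
$$\mathbb E[v(X)\mid X\in A_1]>\mathbb E[v(X)\mid X\in A_2].$$

### B.1 The echo argument

On events of probability tending to one, with deterministic error terms, the empirical law of $Z$ converges to $F$, $\hat P(X\in A_j)\to\mathbb P(X\in A_j)$, and
$$\hat P(X\in A,\ Z\ge z)=w\{\mathbb E[v(X);X\in A]+o(1)\}\tag{B.1}$$
for $A\in\{A_1,A_2,\mathbb R^p\}$ and $z\in\{a-s,a-3s\}$. Moreover,
$$\hat P(Z\ge2a-3s)+\delta^2=o(w^2).\tag{B.2}$$

In case (a) we include the event $\max_i|\varepsilon_i|\le s/2$. Then (B.1) counts exactly the positive signals, and no observation reaches $2a-3s=7s$.

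In case (b), $\mathbb P(\varepsilon\ge a-3s)=o(w)$ and $\mathbb P(\varepsilon\ge2a-3s)=o(w^2)$. So (B.1) follows from Chebyshev's inequality and (B.2) from Markov's. Here we also include the events
$$\max_i|Z_i|\le\ell N,\qquad\sup_{E\text{ interval}}\Big|\sqrt{\hat P(Z\in E)}-\sqrt{P(Z\in E)}\Big|\le2\delta,\tag{B.3}$$
where $\ell=\bar a+2$. For the second, apply (A.1) to intervals whose endpoints are $j/m$-quantiles, and sandwich the other intervals.

Fix any sequence of data sets in these events and any sequence of plausible vectors.

**Lemma B.1.** *If*
$$Q(s\le\mu'<a-2s,\ Z\ge a-s)=o(w),\tag{B.4}$$
*then $Q(\varepsilon'\ge a-s)=o(w)$.*

*Proof.* Put $e_m=Q(\varepsilon'\ge a-2s)$. By (A.5) and (B.1), $e_m=O(w)$. By (A.3), uniformly over boxes $B$,
$$Q\big((X,\mu')\in B,\ \varepsilon'\ge a-2s\big)=Q\big((X,\mu')\in B\big)e_m+o(w).$$

Take $B=A_2\times[-s,\infty)$, whose mass tends to $\mathbb P(X\in A_2)$ by tightness. The event on the left implies $X\in A_2$ and $Z\ge a-3s$. Hence (B.1) gives
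$$e_m\le w\{\mathbb E[v(X)\mid X\in A_2]+o(1)\}.$$

Next, $\mu'<s$ and $Z\ge a-s$ imply $\varepsilon'\ge a-2s$. Taking $B=A_1\times\mathbb R$,
$$Q(X\in A_1,\ \mu'<s,\ Z\ge a-s)\le\mathbb P(X\in A_1)e_m+o(w).$$
Subtracting this from (B.1) for $A_1$ shows that $Q(\mu'\ge s,\ Z\ge a-s)\ge cw$. By (B.4), $Q(\mu'\ge a-2s)\ge cw/2$. Finally, (A.4) and (B.2) give
$$Q(\mu'\ge a-2s)\,Q(\varepsilon'\ge a-s)=o(w^2).\qquad∎$$

### B.2 Plausible noise has Gaussian tails

This subsection concerns case (b). Let $\bar\mu=\mu'/N$, $\bar\varepsilon=\varepsilon'/N$, $\bar Z=Z/N$ and $J(y)=(y\vee0)^2/2$. The symbol $\lesssim$ hides a factor $m^{o(1)}$.

By Helly's selection theorem, every subsequence has a further subsequence along which the limits
$$I_\mu(u)=\lim\frac{-\log Q(\bar\mu\ge u)}{\log m},\qquad I_\varepsilon(e)=\lim\frac{-\log Q(\bar\varepsilon\ge e)}{\log m}$$
exist in $[0,\infty]$ at every point. We work along such a subsequence. Both functions are nondecreasing, and they vanish on $(-\infty,0)$ by tightness.

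By (B.3), uniformly in $y\le b$,
$$\hat P(\bar Z\ge y)+\delta^2\lesssim m^{-J(y)}.\tag{B.5}$$
Hence (A.4) and (A.5) give $I_\mu(u)+I_\varepsilon(e)\ge J(u+e)\wedge\beta$ and $I_\varepsilon\ge J\wedge\beta$. We record two consequences.

First, suppose that $I_\varepsilon\le J$ on $(-\infty,s_0)$. Letting $e\uparrow y-u$ gives
$$I_\mu(u)\ge J(y)-J(y-u)\qquad\text{whenever }y\le b\text{ and }y-u\le s_0.\tag{B.6}$$

Second, for fixed $y$ and $0<u_0<u_1\le\infty$,
$$Q(u_0\le\bar\mu<u_1,\ \bar Z\ge y)\lesssim m^{-(1\wedge d)},\qquad d=\inf_{u_0\le u<u_1}\{I_\mu(u)+(J(y-u)\wedge\beta)\}.\tag{B.7}$$
To see this, cover $[u_0,u_1)$ by finitely many slices $[u,u+h)$. On each slice $\bar\varepsilon\ge y-u-h$. Apply (3.1) and (A.3), and let $h\downarrow0$. If $u_1=\infty$, a final slice $[u,\infty)$ with $u\geq y$ is bounded by $Q(\bar\mu\ge u)$.

**Lemma B.2.** *$I_\varepsilon(e)\le J(e)$ for all $e<b$.*

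*Proof.* Let $s_0\ge0$ be the supremum of those $x$ for which $I_\varepsilon\le J$ on $(-\infty,x)$. Suppose that $s_0<b$. Put $\Delta=(b-s_0)/3$ and
$$\sigma_0=s_0+\Delta/4,\quad y_1=s_0+\Delta/2,\quad y_2=s_0+\Delta,\quad y_3=s_0+2\Delta<b.$$
Define the entire functions
$$L_\mu(\zeta)=Q[m^{\zeta\bar\mu};\,-2\ell\le\bar\mu<\Delta],\qquad L_\varepsilon(\zeta)=Q[m^{\zeta\bar\varepsilon};\,-\ell\le\bar\varepsilon<y_2],$$
where $Q[Y;A]=\int_AY\,dQ$. Let $T$ be the intersection of the two truncation events. We claim that, uniformly over $\zeta=\sigma+i\tau$ with $0\le\sigma\le\sigma_0$ and $|\tau|\le1$,
$$L_\mu(\zeta)L_\varepsilon(\zeta)=m^{\zeta^2/2}+O(m^{\sigma^2/2-c}).\tag{B.8}$$
Steps 1–3 prove this, using repeatedly that $\sigma y\le\sigma^2/2+J(y)$.

*Step 1: replace the product by $Q[m^{\zeta\bar Z};T]$.* For $u\le\Delta$ and $e\le y_2$, the $Q$-probability of $\{u\le\bar\mu<\Delta,\ e\le\bar\varepsilon<y_2\}$ differs from the product of its marginals by at most
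$$2\delta\sqrt{\hat P(\bar Z\ge u+e)}+\delta^2\lesssim m^{-1/2-J(u+e)/2}.$$
Apply (A.6) in both variables. The error is
$$\lesssim\sup_{y\le y_3}m^{\sigma y-1/2-J(y)/2}\le m^{\sigma^2/2-1/4}.$$

*Step 2: replace $T$ by $\{\bar Z<y_1\}$.* The symmetric difference is covered by three events. We bound the integral of $m^{\sigma\bar Z}$ over each.

The first is $\{y_1\le\bar Z<y_3\}$. By (A.6) and (B.5), it contributes
$$\lesssim\sup_{y_1\le y\le y_3}m^{\sigma y-y^2/2}\le m^{\sigma^2/2-\Delta^2/32}.$$

The second is the part of $\{\bar Z<y_1\}$ on which $\bar\varepsilon\ge y_2$ or $|\bar\varepsilon|>\ell$. It includes the case $\bar\mu<-2\ell$, by (B.3). Its probability is $\lesssim m^{-J(y_2)}$ by (A.5). It therefore contributes $\lesssim m^{\sigma^2/2+J(y_1)-J(y_2)}$.

The third is $\{\bar Z<y_1,\ \bar\mu\ge\Delta\}$. For $u\ge\Delta$, (B.6) gives $I_\mu(u)\ge J(y_2)-J(y_2-u)$. The function $y\mapsto J(y)-J(y-u)$ is nondecreasing, with derivative at least $\Delta/2$ on $[y_1,y_2]$. Therefore
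$$I_\mu(u)+J(y-u)\ge J(y)+\Delta^2/4\qquad(y\le y_1).$$
The right side is below $1$, and $J(y-u)<\beta$. So (B.7) gives $Q(\bar\mu\ge\Delta,\ \bar Z\ge y)\lesssim m^{-J(y)-\Delta^2/4}$. Summing over a finite grid of $[-\ell,y_1]$ with mesh at most $\Delta^2/8$, this event contributes $\lesssim m^{\sigma^2/2-\Delta^2/8}$.

*Step 3: pass to the Gaussian law.* We have reached $\hat P[m^{\zeta\bar Z};-\ell\le\bar Z<y_1]$. By (B.3), replacing $\hat P$ by $P$ incurs an error of the order found in Step 1.

The law of $Z$ is within $w$ of $\mathcal N(0,1)$ in total variation. Replacing it by $\mathcal N(0,1)$ thus costs $O(m^{\sigma^2/2+J(y_1)-\beta})$. Removing the truncation from the Gaussian integral costs at most $m^{\sigma^2/2}(m^{-\Delta^2/32}+m^{-\ell^2/2})$. The full integral is $m^{\zeta^2/2}$, which proves (B.8).

*Step 4: the effects do not contribute to the exponent.* With $c$ as in (B.8), let
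$$\Omega=\{\sigma+i\tau:0\le\sigma\le\sigma_0,\ |\tau|\le1\wedge\sqrt c\}.$$
On $\Omega$ we have $|m^{\zeta^2/2}|\ge m^{\sigma^2/2-c/2}$, so $L_\mu L_\varepsilon=m^{\zeta^2/2}(1+o(1))$ uniformly. In particular $L_\mu$ has no zero there.

Let $h=\log L_\mu/\log m$, using the branch that is real at $0$. Then $\operatorname{Re}h\le\sigma\Delta\le1$, so $|h/(2-h)|\le1$ on $\Omega$. On the left edge of $\Omega$, the atom at zero gives
$$|L_\mu|\le1,\qquad\operatorname{Re}L_\mu\ge2(\kappa-\delta)-1\ge\kappa-1/2.$$
Thus $h\to0$ uniformly on that edge. The two-constants theorem, applied to $h/(2-h)$, shows that $h\to0$ at every interior point. Consequently
$$L_\varepsilon(\sigma)=m^{\sigma^2/2+o(1)},\qquad0<\sigma<\sigma_0.$$

*Step 5: exponential tilting.* Take $0<e<\sigma<e'<\sigma_0$. The part of $L_\varepsilon(\sigma)$ coming from $\bar\varepsilon<e$ is at most
$$m^{(\sigma-e)e}L_\varepsilon(e)=m^{\sigma^2/2-(\sigma-e)^2/2+o(1)}.$$
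The part from $\bar\varepsilon\ge e'$ obeys the same bound with $e'$ in place of $e$. Both parts are negligible, so $m^{\sigma e'}Q(\bar\varepsilon\ge e)\ge m^{\sigma^2/2+o(1)}$.

Letting $\sigma,e'\downarrow e$ gives $I_\varepsilon(e)\le e^2/2$. Monotonicity then gives $I_\varepsilon(0)=0$. Hence $I_\varepsilon\le J$ on $(-\infty,\sigma_0)$, contradicting the definition of $s_0$. ∎

### B.3 Proof of Theorem 3.2

**Parts (a) and (b).** We verify (B.4).

In case (a), only signals can have $Z\ge2s/3$. Thus (A.5) gives $Q(\varepsilon'\ge s)=O(w)$. Taking $e=-s/3$ in (A.4) and using tightness gives $Q(\mu'\ge s)=O(w)$. The event in (B.4) lies in $\{\mu'\ge s,\ \varepsilon'\ge s\}$. By (3.1), its probability is $O(w^2+\delta^2)=o(w)$.

In case (b), Lemma B.2 and (B.6) give $I_\mu(u)\ge\beta-J(b-u)$ for $u>0$. Apply (B.7) with $u_0=\eta$, $u_1=\bar a-2\eta$ and $y=\bar a-\eta$. Then
$$d\ge\beta+\min_{\eta\le u\le\bar a-2\eta}\big\{(J(\bar a-\eta-u)\wedge\beta)-J(b-u)\big\}>\beta.$$
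The last inequality holds because $\bar a-\eta-u>(b-u)\vee0$ and $J(b-u)<\beta$ on this compact interval. So (B.4) holds along a further subsequence of every subsequence, and hence along the whole sequence.

Let $\mathcal R_0$ consist of the indices with $\pm Z_i\ge a-s$, using only those signs for which $v_\pm(X)$ is not almost surely zero. By (B.1), $|\mathcal R_0|=k(1+o(1))$. The plausible vectors above were arbitrary, so Lemma B.1 gives
$$\max_{S\in\mathcal S}|S\cap\mathcal R_0|=o(k).$$

Fix $\alpha'\in(0,\alpha)$ and add any $\lfloor\alpha'k/(1-\alpha')\rfloor$ further indices. For large $m$, the indicator of the enlarged set satisfies the hypothesis of (A.2). Hence $R\ge k(1+o(1))/(1-\alpha')$ with probability tending to one. Since $\sum_iH_i/k\to1$ in probability, (A.2) gives $\liminf\mathrm{TPR}\ge(1-\alpha)/(1-\alpha')$. Let $\alpha'\uparrow\alpha$.

**Part (c).** Let $\theta_\pm=\operatorname{ess\,inf}v_\pm(X)$ and let $G_x$ be the effect law in (3.2). Define $K$ and $G_x'$ by replacing $v_\pm(x)$ with $\theta_\pm$ and with $v_\pm(x)-\theta_\pm$, respectively. Consider the i.i.d. model with effects $G_x'$ and noise $K*F$. Write $P'$ for its data law and $\nu'$ for its null part.

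The total variation distance between $G_x'*K$ and $G_x$ is $O(w^2)$, uniformly in $x$. The laws of the two full data sets therefore differ by $O(mw^2)=o(1)$. Also $K\ge\varrho G_x$, so $\nu'\ge\varrho(1-O(w))P$.

Fix $\xi\in(0,\varrho)$ and let $B=\{d\nu'/dP'<\varrho-\xi\}$. For large $m$,
$$(\varrho-\xi)P'(B)\ge\nu'(B)\ge(\varrho-\xi/2)\{P'(B)-Cw^2\},$$
so $P'(B)=O(w^2)$. In the second model, all $m$ posterior null probabilities are thus at least $\varrho-\xi$ with probability tending to one. Validity in that model gives
$$\alpha\ge(\varrho-\xi)\{\mathbb P'(R\ge1)-o(1)\}=(\varrho-\xi)\{\mathbb P(R\ge1)-o(1)\}.$$
Let $\xi\downarrow0$. ∎

## Appendix C. Proof for dense signals

**Lemma C.1.** *Under (i)–(iii) of Theorem 3.3, every i.i.d. model $(X,\mu',\varepsilon')$ with data law $P$ coincides with the true model.*

*Proof.* By independence, $\kappa\,\mathbb P(|\varepsilon'|>t)\le\mathbb P(|Z|>t)$ and $\mathbb P(|\mu'|>t+C)\le2\,\mathbb P(|Z|>t)$ for some $C$. By (i), the functions
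$$f(t)=\mathbb Ee^{it\varepsilon},\qquad g_A(t)=\mathbb E[e^{it\mu};X\in A]$$
and their counterparts $\tilde f,\tilde g_A$ in the rival model are therefore entire of finite order. For every Borel set $A$ we have $g_Af=\tilde g_A\tilde f$.

The meromorphic function $\psi=f/\tilde f$ satisfies $\psi g_A=\tilde g_A$. By (iii), at each point some $g_A$ is nonzero, so $\psi$ is entire. It has finite order, being a quotient of entire functions of finite order.

Take $A=\mathbb R^p$. On the real line, $g_A$ and $\tilde g_A$ have modulus at most $1$ and real part at least $2\kappa-1$. Thus $\psi$ has a bounded continuous logarithm on $\mathbb R$.

The zeros of $\psi$ are consequently non-real zeros of $f$, and there are finitely many by (ii). Hadamard's theorem gives $\psi=qe^h$ with polynomials $q$ and $h$. Boundedness of $\log|q|+\operatorname{Re}h$ on $\mathbb R$ forces $q$ to be constant, since a polynomial cannot cancel logarithmic growth. Then $h$ is bounded on $\mathbb R$, so it is constant too. Hence $\psi\equiv\psi(0)=1$, which gives $\tilde f=f$ and $\tilde g_A=g_A$ for all $A$. ∎

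**Proof of Theorem 3.3.** Almost surely $\hat P\to P$ weakly. On this event, take any sequence of plausible vectors. The laws $Q$ are tight by (A.5).

By (3.1), applied to continuity boxes, every limit point makes $\varepsilon'$ independent of $(X,\mu')$. The limit gives mass at least $\kappa$ to the closed set $\{\mu'=0\}$, and its data law is $P$. By Lemma C.1 it is the true model.

For continuous $\varphi$ with values in $[0,1]$, the function $I(\mu'=0)\varphi(X,\mu'+\varepsilon')$ is upper semicontinuous. The portmanteau theorem gives
$$\limsup_m\ \max_{S\in\mathcal S}\frac1m\sum_{i\in S}\varphi(X_i,Z_i)\le\nu\varphi.\tag{C.1}$$

Fix $\xi>0$. Mixing a nearly optimal feasible rule with a small multiple of $I(\mathrm{CLfdr}<\alpha)$ gives a rule with $\nu\varphi<\alpha P\varphi$ and $P\varphi>\rho-\xi$. Since $\nu\le P$, approximation in $L^1(P)$ lets us take $\varphi$ continuous.

By (C.1), the vector $q_i=\varphi(X_i,Z_i)$ satisfies the hypothesis of (A.2) for large $m$. Thus $R\ge m(\rho-\xi)$ with probability tending to one. Since $m^{-1}\sum_iH_i\to w$, (A.2) gives $\liminf\mathrm{TPR}\ge(1-\alpha)(\rho-\xi)/w$. Let $\xi\downarrow0$ and use (2.1). ∎

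## Appendix D. Proof of Theorem 3.4

Let $x_j$ range over the values of $X$ that have positive probability. Set
$$\pi_j=\mathbb P(X=x_j,\ \mu=0),\qquad g_j(t)=\mathbb E[e^{it\mu};X=x_j].$$

### D.1 The upper bound

By affine invariance, assume that the noise is $\mathcal N(0,1)$. With probability $1-O(1/m)$, the event $\mathcal O$ holds, $\max_i|Z_i|\le3N$, $\sum_iH_i\le m(w+\delta)$, and $|\hat P-P|\le C\delta$ on all sets $\{x_j\}\times E$ with $E$ an interval. The last statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality. We work on this event, and all bounds below are uniform over plausible vectors.

*Step 1: approximate factorization.* By (A.5), $Q(|\varepsilon'|>3N)\le8\delta^2$. Also $|\mu'|>6N$ implies $|\varepsilon'|>3N$. Let $\tilde G_j$ be the $Q$-law of $\mu'$ restricted to $\{X=x_j,\ |\mu'|\le6N\}$. Let $\tilde F$ be the $Q$-law of $\varepsilon'$ restricted to $[-3N,3N]$. Denote the Fourier transforms of these sub-probability measures by $\tilde g_j$ and $\tilde f$. For $|\operatorname{Im}t|\le N$,
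$$|\tilde g_j(t)\tilde f(t)-g_j(t)e^{-t^2/2}|\le C\delta(1+N|t|)^2e^{9N|\operatorname{Im}t|}.\tag{D.1}$$

Indeed, (A.3) and (A.6) replace the product by the truncated joint expectation within this error. Removing the truncation costs at most $8\delta^2e^{3N|\operatorname{Im}t|}$. Then (A.6) replaces $\hat P$ by $P$ on $\{|Z|\le3N\}$ within the stated error. The remaining tail is at most
$$e^{3N|\operatorname{Im}t|}\,\mathbb Ee^{N(|Z|-3N)}\le\delta e^{3N|\operatorname{Im}t|}.$$

The right side of (D.1) is at most $m^{-0.4}$ on the disc $D=\{|t|\le N/200\}$, and also for real $|t|\le e^N$.

*Step 2: a zero-free quotient.* Since $w_X$ is not constant, the constant function $1$ is a linear combination of the $g_j$. Hence $\max_j|g_j|\ge c$ on $\mathbb C$. On $D$ we have $|\tilde g_j|\le m^{0.03}$, so (D.1) forces $|\tilde f|\ge m^{-0.04}$. Therefore $\psi(t)=e^{-t^2/2}/\tilde f(t)$ is analytic and zero-free on $D$, with
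$$|\psi|\le m^{0.05},\qquad\tilde g_j=\psi g_j+O(m^{-1/3}).\tag{D.2}$$

On the real line, $\sum_jg_j$ and $\sum_j\tilde g_j$ have modulus at most $1$ and real part at least $\kappa-1/2$. Thus the branch of $\log\psi$ that is real at $0$ is bounded by $C$ on the real diameter of $D$. The Borel–Carathéodory inequality gives $|\log\psi|\le CN^2$ on the disc of half the radius.

Apply the two-constants theorem in the upper and lower halves of that disc. For a small constant $\tau>0$, the semicircle has harmonic measure at most $1/4$ from every point with $|t|\le3\tau N$. Hence
$$|\psi(t)|\le e^{C\sqrt N},\qquad|t|\le3\tau N.\tag{D.3}$$

*Step 3: isolate the effects near zero.* For real $s$ with $|s|\le\tau N$, define
$$\mathcal I(y)=\frac1{2\pi i}\int_\Gamma e^{ity-t^2/(2N)}\,\psi(s+t)\,\frac{dt}t,$$
where $\Gamma$ runs along the real axis from $-\tau N$ to $\tau N$, with a small detour below $0$.

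Let $\lambda=\tau\wedge(\gamma/2)$. For $|y|\ge\gamma/2$, move the contour to the other three sides of the rectangle reaching $\operatorname{Im}t=\operatorname{sgn}(y)\lambda N$. On these sides
$$|e^{ity-t^2/(2N)}|\le\exp\{-\gamma|\operatorname{Im}t|/4-(\operatorname{Re}t)^2/(2N)\}\le e^{-cN}.$$
The pole at $0$ is crossed exactly when $y>0$. By (D.3),
$$\mathcal I(y)=\psi(s)I(y>0)+O(e^{-cN}).$$

With $\xi\sim\mathcal N(0,1)$, let
$$\chi(u)=\mathbb P\big(|u+\xi/\sqrt N|\le\gamma/2\big)=\frac1{2\pi i}\int_{\mathbb R}\big(e^{it(u+\gamma/2)}-e^{it(u-\gamma/2)}\big)e^{-t^2/(2N)}\frac{dt}t.$$
Define the positive measure $K_j(du)=\chi(u)\tilde G_j(du)$. To compute its Fourier transform, truncate this integral at $\pm\tau N$ and use (D.2). This gives
$$\begin{aligned}\hat K_j(s)&=\mathbb E\big[e^{is\mu}\{\mathcal I(\mu+\gamma/2)-\mathcal I(\mu-\gamma/2)\};X=x_j\big]+O(e^{-cN})\\&=\pi_j\psi(s)+O(e^{-cN}),\end{aligned}$$
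where the second line uses that $\mu=0$ or $|\mu|\ge\gamma$. Multiplying by $\tilde f(s)$,
$$\hat K_j(s)\tilde f(s)=\pi_je^{-s^2/2}+O(e^{-cN}),\qquad|s|\le\tau N.$$

*Step 4: bound the plausible nulls.* For real $\tau N<|s|\le e^N$, summing (D.1) over $j$ gives $|\tilde f(s)|\le C(e^{-s^2/2}+m^{-0.4})$. Put $h=e^{-N/2}$, so that the factor $e^{-h^2s^2/2}$ makes frequencies beyond $e^N$ negligible. Fourier inversion now shows that the densities of $K_j*\tilde F*\mathcal N(0,h^2)$ and $\pi_j\mathcal N(0,1+h^2)$ differ uniformly by $O(e^{-cN})$.

The measure $K_j$ has an atom at $0$ of mass $\chi(0)Q(X=x_j,\mu'=0)$, and $\chi(0)=1-O(e^{-cN})$. Integrate the two densities over the $\sqrt h$-neighbourhood of an interval $E\subset[-3N,3N]$. Using (3.1) once more, we obtain
$$Q(X=x_j,\ \mu'=0,\ Z\in E)\le\nu(\{x_j\}\times E)+O(e^{-cN}).\tag{D.4}$$
This extends to all intervals $E$, because $\max_i|Z_i|\le3N$.

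*Step 5: power.* For each $j$, the function $z\mapsto1/\mathrm{CLfdr}(x_j,z)$ is convex or identically infinite. Each section of a sublevel set of the CLfdr is thus a union of at most two intervals. By the Neyman–Pearson lemma, $\rho$ is attained by a mixture $\varphi^*$ of the indicators of two such sets.

Let $\varphi=(1-\Delta)\varphi^*+\Delta I(\mathrm{CLfdr}<\alpha)$. Then $P\varphi\ge\rho-\Delta$ and $\alpha P\varphi-\nu\varphi\ge c\Delta$. Take $\Delta$ to be a large multiple of the error in (D.4). The vector $q_i=\varphi(X_i,Z_i)$ then satisfies the hypothesis of (A.2), so $R\ge m(\rho-Ce^{-cN})$. Both claims follow from (A.2) and (2.1) after decreasing $c$. ∎

### D.2 The lower bounds

*A rival model.* Let $b=\max_xw_x/(1-w_x)<1$. For small $\eta>0$, consider the signed measure
$$K=\delta_0-\eta\delta_a+b\eta\delta_{2a},$$
whose mass is $c_\eta=1-\eta+b\eta\in(0,1)$. For every $x$,
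$$K*G_x=(1-w_x)\delta_0+\{w_x-\eta(1-w_x)\}\delta_a+\eta\{b(1-w_x)-w_x\}\delta_{2a}+b\eta w_x\delta_{3a}\ge0.$$
Set
$$G_x'=K*G_x/c_\eta,\qquad F'=c_\eta\sum_{n\ge0}\eta^n(\delta_a-b\delta_{2a})^{*n}*F.$$
Then $G'_x*F'=G_x*F$, $G'_x(\{0\})\ge\kappa$, and $F'$ has total mass one. It remains to make $F'$ positive.

The logistic density satisfies $f(z-u)\le e^{|u|}f(z)$. Hence $F'\ge0$ for every fixed $\eta\le e^{-2a}/4$.

For Gaussian noise, take $\eta=e^{-4aN}/4$. If $z\le2N$ and $u\ge0$, then $\phi(z-u)\le e^{2Nu}\phi(z)$. The $n$th term of the series is therefore at most $2^{-n}\phi$ in absolute value on $(-\infty,2N]$, and $F'\ge0$ there. Since $\mathbb P(\varepsilon+u>2N)\le e^{2Nu-2N^2}$, the total variation of $F'$ on $(2N,\infty)$ is at most $2m^{-2}$. Replace $F'$ by its normalized positive part.

In either case we have an i.i.d. model whose data law is within $O(m^{-2})$ of $P$ in total variation. In the same norm, its null part satisfies
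$$\nu'=\nu+\eta D+O(\eta^2),\qquad D(\{x_j\}\times\cdot)=\pi_j(\delta_a-b\delta_{2a})*F.$$

*Reduction to a single rule.* Suppose that a valid procedure is within $\Delta$ of the oracle. We may assume that $\Delta$ is small. Let $\rho'=\rho-\Delta$ and define
$$\varphi(x,z)=\frac1m\sum_{i=1}^m\mathbb E\Big[\frac{\rho'm}{R\vee1}I(i\in\mathcal R,\ R\ge\rho'm)\ \Big|\ (X_i,Z_i)=(x,z)\Big],$$
where the other $m-1$ observations are integrated against $P$. Then $0\le\varphi\le1$ and $P\varphi\ge\rho-2\Delta$.

Validity in the two models gives
$$\nu\varphi\le\alpha\rho',\qquad\nu'\varphi\le\alpha\rho'+O(1/m).$$
The error term accounts for the change in the law of the other $m-1$ observations.

We also have $\nu\varphi\ge\alpha\rho-2\Delta$. This is immediate if $\varphi$ is infeasible. If $\varphi$ is feasible, it follows from $(P-\nu)\varphi\le(1-\alpha)\rho$. Subtracting,
$$\eta D\varphi\le2\Delta+O(\eta^2+1/m).\tag{D.5}$$

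Finally, $(P-\nu)\varphi\ge w\,\mathrm{TPR}^*-2\Delta$. The rule $I(z>a/2)$ shows that $\mathrm{TPR}^*\to1$ as $a\to\infty$. Since every $w_x$ is positive, for large $a$ and small $\Delta$ we obtain
$$\int\varphi(x_j,z)\,(\delta_a*F)(dz)\ge(1+b)/2\qquad\text{for all }j.$$
Hence $D\varphi\ge\kappa(1-b)/2$. For small $\eta$ and large $m$, (D.5) now gives $\Delta\ge c\eta$. This proves both lower bounds. ∎
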